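# A PRIMAL PROOF OF THE CLOSEDNESS CRITERION FOR STABLE STRONG DUALITY IN COMPOSED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang and Tran (2026) characterized stable strong duality for feasible composed problems in locally convex spaces whose scalarized data are convex and lower semicontinuous. Their criterion is a weak* closedness property of a qualifying set. We give a simpler proof in the same generality. It separates a polytope, symmetric about an almost optimal point, from the epigraph of the perturbation function. The separating hyperplane cannot be vertical, and a reflection turns its one-sided estimate into the required weak* approximation. The convexity of the qualifying set, the biconjugates of the Lagrangians, and separation or biconjugation in the dual space are no longer needed. We also recover the associated Farkas-type results, and the Slater-type sufficient condition when the Slater point lies in the domain of the objective. An example shows that this last restriction cannot be dropped.

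**Keywords:** *closedness conditions, composed convex problems, Farkas-type results, separation, stable strong duality.*

## 1. Introduction

Strong duality allows the optimal value of a problem to be certified by a single multiplier. It is called stable when it survives linear perturbations of the objective. Interiority conditions are sufficient for this property (Rockafellar, 1974), while closedness conditions on epigraphs of conjugates characterize it (Burachik et al., 2006; Boţ, 2010).

For composed objectives, such characterizations were obtained by Boţ et al. (2009). Dang and Tran (2026) allowed a composition in the constraint as well. They studied the problem

$$\text{(CCP)}\qquad \inf_{(H\circ K)(x)\in -T_+}\,[(f\circ F)(x)+g(x)]$$

together with its dual

$$\text{(CCD)}\qquad \sup_{\substack{(\gamma,\lambda)\in \operatorname{dom}f^*\times T_+^*\\ \kappa\in\operatorname{dom}(\lambda H)^*}}\ \inf_{x\in X}\,[g(x)+\gamma F(x)+\kappa K(x)-f^*(\gamma)-(\lambda H)^*(\kappa)].$$

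Their main result, Theorem 7, assumes feasibility, convexity and lower semicontinuity. It says that strong duality holds for all perturbations in a set $\mathcal V\subset X^*$ exactly when a qualifying set $\mathcal Q\subset X^*\times\mathbb R$ is closed regarding $\mathcal V\times\mathbb R$.

The difficulty in theorems of this kind is to identify the weak* closure of $\mathcal Q$. The proofs known to us do this in the dual space. The shortest takes the infimum of the conjugates of the Lagrangians and applies the biconjugation theorem twice, on $X$ and on $X^*$ (Dinh et al., 2021, Lemma 5.2). This identifies the closed convex hull of $\mathcal Q$, so one must also show that $\mathcal Q$ is convex. Dang and Tran follow that route. The perturbational version likewise biconjugates a value function on $X^*$ (Boţ et al., 2009; Boţ, 2010; see Vielma, 2026, for finite dimensions). One can also separate directly in $X^*\times\mathbb R$, as Dinh et al. (2025, Lemma 5) do for constraints given by a linear operator. This again requires convexity of the dual set, and vertical hyperplanes need a separate argument.

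The present paper makes two contributions.

- Under assumptions (A1) and (A2) below, both made by Dang and Tran, we prove their main theorem by constructing points of $\mathcal Q$ in any prescribed neighborhood. The construction consists of one separation in the primal space and one reflection.
- A lemma from this proof also gives their Slater-type theorem, provided that the objective is finite at the Slater point. We show that the theorem fails without this proviso, which is missing from its printed statement.

Section 2 fixes notation and states the two textbook results used in the main proof. Section 3 contains the separation argument and the Farkas-type results, and Section 4 deduces the duality theorem. Section 5 gives an application and the example.

## 2. Preliminaries

All spaces are real locally convex Hausdorff spaces, and their duals carry the weak* topology. For such a space $E$, let $\Gamma(E)$ be the set of proper, convex, lower semicontinuous (lsc) functions $E\to\mathbb R\cup\{\infty\}$. The conjugate of $h$ is $h^*(u^*)=\sup_u[\langle u^*,u\rangle-h(u)]$, and $i_A$ is the indicator function of $A$. A set $A$ is *closed regarding* $B$ if $\overline A\cap B=A\cap B$ (Boţ, 2010).

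Vector mappings may take values in $E^\bullet=E\cup\{\infty_E\}$. The element $\infty_E$ absorbs sums, and every mapping on $E$, including the zero functional, sends it to infinity. We write $\gamma F$ for $\gamma\circ F$.

We identify $(x^*,r)\in X^*\times\mathbb R$ with the continuous affine function $x\mapsto\langle x^*,x\rangle-r$. Since $-r$ is its value at the origin, the topology of $X^*\times\mathbb R$ becomes that of pointwise convergence on $X$.

**Theorem A.** (Rudin, 1991, Theorem 3.4(b)) *Let $A,B\subset E$ be disjoint nonempty convex sets, with $A$ compact and $B$ closed. Then there are $u^*\in E^*$ and $c\in\mathbb R$ such that $u^*<c$ on $A$ and $u^*>c$ on $B$.*

**Theorem B.** (Zălinescu, 2002, Theorem 2.3.3) *If $h\in\Gamma(E)$, then $\operatorname{dom}h^*\neq\emptyset$ and*
$$h(u)=\sup_{u^*\in\operatorname{dom}h^*}[\langle u^*,u\rangle-h^*(u^*)]\qquad\text{for all }u\in E.$$

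For a nonempty closed convex cone $T_+\subset T$ with dual cone $T_+^*=\{\lambda\in T^*:\lambda\ge0\text{ on }T_+\}$, Theorem B gives

$$i_{-T_+}(t)=\sup_{\lambda\in T_+^*}\langle\lambda,t\rangle. \tag{1}$$

By our conventions, (1) also holds at $t=\infty_T$.

## 3. Farkas-type results for composed convex systems

Let $F:X\to Y^\bullet$, $K:X\to Z^\bullet$, $H:Z\to T^\bullet$, $f:Y\to\mathbb R\cup\{\infty\}$ and $g:X\to\mathbb R\cup\{\infty\}$ have nonempty domains, and let $T_+\subset T$ be a nonempty closed convex cone. Put

$$P=g+f\circ F+i_{-T_+}\circ H\circ K,\qquad D=\operatorname{dom}g\cap\operatorname{dom}F\cap\operatorname{dom}K.$$

We use two assumptions.

**(A1)** $\operatorname{dom}P\ne\emptyset$.

**(A2)** $g\in\Gamma(X)$ and $f\in\Gamma(Y)$. Moreover, $\lambda H\in\Gamma(Z)$ and $\gamma F,\kappa K\in\Gamma(X)$ whenever $\lambda\in T_+^*$, $\gamma\in\operatorname{dom}f^*$ and $\kappa\in\operatorname{dom}(\lambda H)^*$.

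These are condition (3) and the hypotheses of Subsection 3.1 in Dang and Tran (2026).

Let $W=Y\times Z\times T$. The feasible set of (CCD) is

$$M=\{(\gamma,\kappa,\lambda)\in W^*:\ \gamma\in\operatorname{dom}f^*,\ \lambda\in T_+^*,\ \kappa\in\operatorname{dom}(\lambda H)^*\}.$$

For $m=(\gamma,\kappa,\lambda)\in M$, the Lagrangian

$$L_m=g+\gamma F+\kappa K-f^*(\gamma)-(\lambda H)^*(\kappa)$$

has domain $D$. The qualifying set of Dang and Tran is $\mathcal Q=\bigcup_{m\in M}\operatorname{epi}L_m^*$. Under our identification, *$\mathcal Q$ consists of the continuous affine functions that lie below some $L_m$.*

For $x\in\operatorname{dom}P$, the definition of the conjugate gives $\gamma F(x)-f^*(\gamma)\le f(F(x))$ and $\kappa K(x)-(\lambda H)^*(\kappa)\le\lambda H(K(x))\le0$. Hence

$$L_m\le P\qquad\text{for all } m\in M. \tag{2}$$

For $(x^*,\alpha)\in X^*\times\mathbb R$, we compare the statements

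$$(\mathbf p_\alpha^{x^*})\quad x^*+\alpha\le P,\qquad\qquad(\mathbf q_\alpha^{x^*})\quad x^*+\alpha\le L_m\ \text{ for some }m\in M.$$

The second says that $(x^*,-\alpha)\in\mathcal Q$. We work with the usual perturbation function, defined for $x\in X$ and $w=(y,z,t)\in W$ by

$$\Phi(x,w)=g(x)+f(F(x)+y)+i_{-T_+}\big(H(K(x)+z)+t\big).$$

Thus $\Phi(\cdot,0)=P$. The first lemma reads off multipliers from minorants of $\Phi$.

**Lemma 1.** *Assume* (A1). *If $b:X\to\mathbb R$ and $m\in W^*$ satisfy $b(x)+\langle m,w\rangle\le\Phi(x,w)$ on $X\times W$, then $m\in M$ and $b\le L_m$.*

*Proof.* Write $m=(\gamma,\kappa,\lambda)$ and fix $x\in D$. Such points exist by (A1). For $y'\in\operatorname{dom}f$, $z'\in\operatorname{dom}H$ and $s\in T_+$, substitute $w=(y'-F(x),\,z'-K(x),\,-H(z')-s)$. This gives

$$b(x)+[\langle\gamma,y'\rangle-f(y')]+[\langle\kappa,z'\rangle-\lambda H(z')]-\langle\lambda,s\rangle\le g(x)+\gamma F(x)+\kappa K(x).$$

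The right side is finite and independent of $y',z',s$. Since $T_+$ is a cone, it follows that $\lambda\in T_+^*$. Taking $s=0$ and the suprema over $y'$ and $z'$, we get $m\in M$ and $b(x)\le L_m(x)$. Outside $D$ we have $L_m=\infty$. □

### 3.1. Characterization by closedness

**Lemma 2.** *Assume* (A2). *Then $M\ne\emptyset$, and $\operatorname{epi}\Phi$ is closed and convex.*

*Proof.* Theorem B, applied to $f$ and $\lambda H$, gives $M\neq\emptyset$. Each $L_m$ is convex and lsc, so it suffices to check that

$$\Phi(x,w)=\sup_{m\in M}[L_m(x)+\langle m,w\rangle].$$

Both sides are $\infty$ if $x\notin D$. For $x\in D$, the expression under the supremum is

$$g(x)+[\langle\gamma,F(x)+y\rangle-f^*(\gamma)]+[\langle\kappa,K(x)+z\rangle-(\lambda H)^*(\kappa)]+\langle\lambda,t\rangle.$$

By Theorem B, its supremum over $\gamma$ and $\kappa$ is $g(x)+f(F(x)+y)+\langle\lambda,H(K(x)+z)+t\rangle$. By (1), the supremum of this over $\lambda$ is $\Phi(x,w)$. □

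The next proof is the core of the paper.

**Theorem 1 (Asymptotic Farkas lemma).** *Assume* (A1) *and* (A2). *For every $(x^*,\alpha)\in X^*\times\mathbb R$, the statement $(\mathbf p_\alpha^{x^*})$ holds if and only if $(x^*,-\alpha)\in\overline{\mathcal Q}$.*

*Proof.* Put $a=x^*+\alpha$. By (2), all members of $\mathcal Q$ lie below $P$, and so do their pointwise limits. This proves the "if" part.

Conversely, let $a\le P$. Subtracting a nonnegative constant maps $\mathcal Q$ into itself, and hence $\overline{\mathcal Q}$ into itself. By (A1), we may therefore raise $a$ so that $\inf(P-a)=0$. Fix $\varepsilon>0$ and a nonempty finite set $S\subset X$. We shall find $b\in\mathcal Q$ with $|b-a|<3\varepsilon$ on $S$.

• *Separation.* Choose $x_0$ with $P(x_0)<a(x_0)+\varepsilon$, and let $C$ be the convex hull of $S\cup(2x_0-S)$. Then $x_0\in C$. The polytope

$$G=\{(x,0,a(x)-\varepsilon):x\in C\}\subset X\times W\times\mathbb R$$

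is compact and convex, and it misses $\operatorname{epi}\Phi$ because $a\le\Phi(\cdot,0)$. By Lemma 2 and Theorem A, there are $\ell\in(X\times W)^*$ and $\rho,c\in\mathbb R$ such that

$$\ell(x,w)+\rho r<c\ \text{ on }G,\qquad \ell(x,w)+\rho r>c\ \text{ on }\operatorname{epi}\Phi.$$

The point $(x_0,0,a(x_0)-\varepsilon)$ of $G$ lies directly below the point $(x_0,0,P(x_0))$ of $\operatorname{epi}\Phi$. Hence $\rho>0$. Write $(c-\ell(x,w))/\rho=b(x)+\langle m,w\rangle$, with $b$ continuous and affine and $m\in W^*$. The two inequalities give

$$b>a-\varepsilon\ \text{ on }C,\qquad b(x)+\langle m,w\rangle\le\Phi(x,w)\ \text{ on }X\times W.$$

In particular $b(x_0)\le P(x_0)<a(x_0)+\varepsilon$, and $b\in\mathcal Q$ by Lemma 1.

• *Reflection.* Let $x\in S$. Both $x$ and $2x_0-x$ belong to $C$, and $b-a$ is affine. Therefore

$$-\varepsilon<(b-a)(x)=2(b-a)(x_0)-(b-a)(2x_0-x)<3\varepsilon. \tag{3}$$

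Since $S$ and $\varepsilon$ were arbitrary, $a\in\overline{\mathcal Q}$. □

**Corollary 1 (Stable Farkas lemma).** *Assume* (A1) *and* (A2), *and let $\emptyset\neq\mathcal V\subset X^*$. Then $\mathcal Q$ is closed regarding $\mathcal V\times\mathbb R$ if and only if $(\mathbf p_\alpha^{x^*})\Leftrightarrow(\mathbf q_\alpha^{x^*})$ for all $(x^*,\alpha)\in\mathcal V\times\mathbb R$.*

*Proof.* The statements $(\mathbf p_\alpha^{x^*})$ and $(\mathbf q_\alpha^{x^*})$ say that $(x^*,-\alpha)$ belongs to $\overline{\mathcal Q}$ and to $\mathcal Q$, respectively. □

**Remark 1.** Theorem 1 and Corollary 1 recover Theorems 2–4 of Dang and Tran (2026). The two lemmas are standard computations of perturbational duality (Rockafellar, 1974; Boţ, 2010), and versions of them occur inside Dang and Tran's proofs of their Theorems 2 and 5. Approximating an affine function on a compact convex set by separating graphs is a classical device of Choquet theory (Phelps, 2001, Section 4). Dinh et al. (2025, Theorem 1) also separate in a primal space, but to obtain a different criterion, namely the closedness of a primal cone regarding a point. Our contribution is to reach the closure of the dual set $\mathcal Q$ through the symmetric polytope and (3). We have not seen that argument elsewhere.

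### 3.2. A sufficient condition

This subsection is not needed for the main theorem. Consider the condition

$(C_0')$ There is $\hat x\in\operatorname{dom}(f\circ F+g)$ such that $H(K(\hat x))\in-\operatorname{int}T_+$, $f$ is upper semicontinuous at $F(\hat x)$, and $H$ is continuous at $K(\hat x)$.

As usual, continuity here includes that $H$ is $T$-valued near $K(\hat x)$. This is condition $(C_0)$ of Dang and Tran with the added requirement $\hat x\in\operatorname{dom}(f\circ F+g)$, which their proof uses tacitly. Lemma 1 reduces its sufficiency to the classical value function argument (Rockafellar, 1974).

**Theorem 2 (Farkas lemma under a Slater-type condition).** *Assume that $(C_0')$ holds and that $\Phi$ is convex, as it is under* (A2). *Then $(\mathbf p_\alpha^{x^*})\Leftrightarrow(\mathbf q_\alpha^{x^*})$ for all $(x^*,\alpha)\in X^*\times\mathbb R$.*

*Proof.* The implication from right to left follows from (2). Suppose that $(\mathbf p_\alpha^{x^*})$ holds. Condition $(C_0')$ implies (A1) and makes $\Phi(\hat x,\cdot)$ bounded above near $0$. Hence the convex function

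$$\psi(w)=\inf_{x\in X}[\Phi(x,w)-\langle x^*,x\rangle]$$

is bounded above near $0$, and $\psi(0)\ge\alpha$. A convex function that is finite at a point and bounded above near it has a continuous subgradient there (Ekeland & Temam, 1976, Chapter I, Lemma 2.1 and Proposition 5.2). So some $m\in W^*$ satisfies $\alpha+\langle m,w\rangle\le\psi(w)$ for all $w$. Lemma 1 with $b=x^*+\alpha$ gives $(\mathbf q_\alpha^{x^*})$. □

## 4. Stable strong duality for composed problems

Subtracting $x^*\in X^*$ from the objective of (CCP) gives a problem with optimal value and dual objective

$$v(x^*)=\inf_X(P-x^*),\qquad d(m,x^*)=\inf_X(L_m-x^*)\quad(m\in M).$$

By (2), $d(m,x^*)\le v(x^*)$. One says that *$\mathcal V$-stable strong duality* holds for (CCP)–(CCD) if, for each $x^*\in\mathcal V$, some $m\in M$ satisfies $d(m,x^*)=v(x^*)$. The cases $\mathcal V=\{0\}$ and $\mathcal V=X^*$ are *strong duality* and *stable strong duality*.

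**Theorem 3 (Stable strong duality; Dang & Tran, 2026, Theorem 7).** *Assume* (A1) *and* (A2), *and let $\emptyset\ne\mathcal V\subset X^*$. The following are equivalent:*

(a) *$\mathcal Q$ is closed regarding $\mathcal V\times\mathbb R$;*

(b) *$\mathcal V$-stable strong duality holds for* (CCP)–(CCD).

*Proof.* The statement $(\mathbf p_\alpha^{x^*})$ means $\alpha\le v(x^*)$, while $(\mathbf q_\alpha^{x^*})$ means $\alpha\le d(m,x^*)$ for some $m\in M$.

[(a) ⇒ (b)] Let $x^*\in\mathcal V$. By (A1), $v(x^*)<\infty$. If $v(x^*)$ is finite, Corollary 1 with $\alpha=v(x^*)$ gives $m\in M$ with $d(m,x^*)=v(x^*)$. If $v(x^*)=-\infty$, every $m$ in the nonempty set $M$ has this property.

[(b) ⇒ (a)] For $x^*\in\mathcal V$ we have $v(x^*)=\max_{m\in M}d(m,x^*)$. Hence $(\mathbf p_\alpha^{x^*})\Leftrightarrow(\mathbf q_\alpha^{x^*})$ for every $\alpha$, and Corollary 1 gives (a). □

**Corollary 2.** *Assume* (A1) *and* (A2). *Strong duality holds if and only if $\mathcal Q$ is closed regarding $\{0\}\times\mathbb R$. Stable strong duality holds if and only if $\mathcal Q$ is closed, and this is the case under $(C_0')$.*

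*Proof.* Apply Theorem 3 with $\mathcal V=\{0\}$ and $\mathcal V=X^*$. The last assertion follows from Theorem 2 and Corollary 1. □

**Remark 2.** Theorem 3 has the full strength of the original. Dang and Tran also assume that the dual problem is consistent, which follows from Lemma 2. They further impose cone-convexity and monotonicity conditions, which we have not used. Vielma (2026) similarly replaces such conditions by convexity of the perturbation function in finite dimensions.

**Remark 3.** Both our proof and the dual proof described in Section 1 begin by applying Theorem B to the outer data $f$, $\lambda H$ and $i_{-T_+}$. For us this is Lemma 2. The dual proof then introduces $\phi=\inf_{m\in M}L_m^*$ and needs four more steps:

1. biconjugation on $X$, to obtain $\phi^*=\sup_m L_m^{**}=P$;
2. biconjugation on $X^*$ with its weak* topology, to obtain $\operatorname{epi}P^*=\overline{\operatorname{co}}\operatorname{epi}\phi$;
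3. the identity $\overline{\operatorname{co}}\operatorname{epi}\phi=\overline{\operatorname{co}}\,\mathcal Q$;
4. the convexity of $\mathcal Q$.

Each of the first two rests on a separation followed by a treatment of vertical hyperplanes. The second also requires identifying the dual of $X^*$ with $X$. Our proof replaces all four steps by one use of Theorem A with no vertical case, the substitution in Lemma 1, and the estimate (3). If $\operatorname{epi}\Phi$ is already known to be closed and convex, the proof of Theorem 1 uses no biconjugation at all.

## 5. Applications

### 5.1. Duality for DC objectives

The duality formula for differences of convex functions in Dang and Tran (2026, Theorem 10) follows by the interchange of infima due to Toland (1978).

**Corollary 3.** *Assume* (A1) *and* (A2), *let $\mathcal Q$ be closed, and let $h\in\Gamma(X)$. Then*

$$\inf_{x\in\operatorname{dom}P}[P(x)-h(x)]=\inf_{x^*\in\operatorname{dom}h^*}\ \max_{m\in M}\,[h^*(x^*)-L_m^*(x^*)].$$

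*Proof.* By Theorem B, $-h(x)=\inf_{x^*\in\operatorname{dom}h^*}[h^*(x^*)-\langle x^*,x\rangle]$. So the left side equals $\inf_{x^*\in\operatorname{dom}h^*}[h^*(x^*)+v(x^*)]$. By Corollary 2, $v(x^*)=\max_{m\in M}[-L_m^*(x^*)]$. □

### 5.2. An example in one dimension

Let all four spaces be $\mathbb R$, ordered by $\mathbb R_+$. Let $F$, $K$ and $H$ be the identity, let $f=0$, and let $g(x)=-\sqrt x$ for $x\ge0$ and $g(x)=\infty$ otherwise. Then (A1) and (A2) hold, as do the cone-convexity and monotonicity assumptions of Dang and Tran.

Here $P=i_{\{0\}}$, $M=\{(0,\lambda,\lambda):\lambda\ge0\}$ and $L_m(x)=g(x)+\lambda x$. We find

$$L_m^*(x^*)=\begin{cases}\dfrac1{4(\lambda-x^*)},&\lambda>x^*,\\[2mm] \infty,&\text{otherwise,}\end{cases}\qquad\text{and so}\qquad\mathcal Q=\mathbb R\times\,]0,\infty[.$$

The closure $\mathbb R\times[0,\infty[$ is the set of affine minorants of $P$, in agreement with Theorem 1. The primal and dual values both equal $0$, but the dual value is not attained.

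Nevertheless, $\hat x=-1$ meets every requirement of $(C_0')$ except $\hat x\in\operatorname{dom}(f\circ F+g)$. Hence Theorem 5 and Corollary 6 of Dang and Tran (2026) fail if this requirement is omitted. Their main theorem is unaffected.

## 6. Conclusion

Under (A1) and (A2), the closedness criterion for $\mathcal V$-stable strong duality follows from separating a polytope from the epigraph of the perturbation function. Centering the polytope at an almost optimal point rules out vertical hyperplanes and turns a lower estimate into a two-sided one. The only fact needed about the weak* topology is its definition.

## References

Boţ, R. I. (2010). *Conjugate Duality in Convex Optimization.* Springer, Berlin.

Boţ, R. I., Grad, S. M., Wanka, G. (2009). Generalized Moreau–Rockafellar results for composed convex functions, *Optimization* 58, no. 7, 917–933.

Burachik, R. S., Jeyakumar, V., Wu, Z. Y. (2006). Necessary and sufficient conditions for stable conjugate duality, *Nonlinear Anal.* 64, 1998–2006.

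Dang, H. L., Tran, H. M. (2026). Stable strong duality for composed optimization problems with composed constraints, *Dong Thap University Journal of Science, Natural Sciences Issue*, Online First. https://doi.org/10.52714/dthu.ns.2670.1925

Dinh, N., Goberna, M. A., López, M. A., Volle, M. (2021). Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality, arXiv:2106.01662.

Dinh, N., Goberna, M. A., Volle, M. (2025). Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria, arXiv:2503.04226.

Ekeland, I., Temam, R. (1976). *Convex Analysis and Variational Problems.* North-Holland, Amsterdam.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd edition. Springer, Berlin.

Rockafellar, R. T. (1974). *Conjugate Duality and Optimization.* SIAM, Philadelphia.

Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill, New York.

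Toland, J. F. (1978). Duality in nonconvex optimization, *J. Math. Anal. Appl.* 66, no. 2, 399–415.

Vielma, J. P. (2026). Convex analysis for composite functions without K-convexity, arXiv:2601.10843.

Zălinescu, C. (2002). *Convex Analysis in General Vector Spaces.* World Scientific, River Edge, NJ.
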